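# Limit Maps of a Cyclic Algorithm for the Split Common Fixed Point Problem With and Without Continuity Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Cui (Math. Model. Anal., 18(4):537–542, 2013) showed that the cyclic algorithm for the split common fixed point problem converges weakly even if the demiclosed demicontractive mappings involved are discontinuous. We ask what continuity does contribute. It leaves no trace on any single orbit, but it restricts how the limit depends on the starting point. For a bounded solution set of infinite codimension and a compact set of starting points disjoint from it, we characterize all possible limit maps, both with and without continuity. In this setting Lipschitz mappings produce the same limit maps as continuous ones, and the limit may be discontinuous at almost every point of a segment. When the solution set is a segment, the characterization reduces to a representation by a difference of bounded semicontinuous functions.

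**Keywords:** split common fixed point problem, demicontractive mapping, limit map, semicontinuous function.

**AMS Subject Classification:** 47J25; 47H09; 26A21.

## 1 Introduction

Let $H_1,H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be a nonzero bounded linear mapping. The *split feasibility problem* asks for a point of a closed convex set $C$ whose image under $A$ lies in a closed convex set $Q$. It can be solved by Byrne's CQ algorithm [1]. Censor and Segal [2] replaced the two sets by fixed point sets. The resulting *split common fixed point problem* is to find

$$x\in\bigcap_{i=1}^p\mathrm{Fix}(U_i),\quad\text{s.t.}\quad Ax\in\bigcap_{j=1}^s\mathrm{Fix}(T_j),\tag{1.1}$$

where $U_i:H_1\to H_1$ and $T_j:H_2\to H_2$. They treated directed mappings, and Moudafi [9] treated demicontractive mappings for $p=s=1$. For general $p$ and $s$, Tang, Peng and Liu [11] introduced the cyclic algorithm

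$$\begin{cases}u_n=x_n-\gamma A^*(I-T_{\mathrm j(n)})Ax_n,\\ x_{n+1}=(1-\alpha_n)u_n+\alpha_nU_{\mathrm i(n)}u_n,\end{cases}\tag{1.2}$$

with $\mathrm i(n)=n\bmod p+1$ and $\mathrm j(n)=n\bmod s+1$. Their weak convergence theorem assumes that the mappings are continuous. Wang and Cui [13] showed that this assumption can be dropped.

It is natural to ask whether continuity then has any effect on (1.2). To answer this we study the *limit map* $R$, which sends a starting point to the weak limit of its orbit. If each step of the algorithm is nonexpansive, as in the CQ algorithm, then so is $R$. For continuous quasi-nonexpansive mappings, Chaoha [3] proved that the limit map is continuous on the set of points whose orbits converge in norm; see [4] for more general iteration schemes. Norm convergence can fail, however, even for nonexpansive mappings [5, 7]. To our knowledge, it was not known whether the weak limit map of continuous demicontractive mappings must be continuous, nor which maps can occur.

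In this paper we first show that every orbit of (1.2) under the hypotheses of [13] is also generated by continuous mappings with the same fixed points (Theorem 1). So continuity cannot be detected on one orbit. It does force $R$ to be continuous on a dense $G_\delta$ set (Theorem 2).

Our main result, Theorem 3, concerns a bounded solution set of infinite codimension and a compact set $K$ disjoint from it. It determines exactly the possible restrictions $R|_K$ for arbitrary, for continuous and for Lipschitz mappings, and the last two classes coincide. When the solution set is a segment, the answer is expressed by differences of bounded semicontinuous functions, a class known from Banach space theory [6, 10]. In particular, the weak limit of the iterates of one Lipschitz directed mapping can be discontinuous at almost every point of a segment of starting points.

## 2 Preliminary and Notation

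We write $\to$ for norm convergence, $\rightharpoonup$ for weak convergence, and $P_C$ for the projection onto a nonempty closed convex set $C$. Continuity always refers to the norm topology.

Let $T$ be a self-mapping of a Hilbert space with $\mathrm{Fix}(T)\ne\emptyset$. We call $I-T$ *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$. We call $T$ *$\nu$-demicontractive* ($\nu<1$) if

$$\langle Tx-x,z-x\rangle\ge\frac{1-\nu}2\|Tx-x\|^2\quad\text{for all }x\text{ and all }z\in\mathrm{Fix}(T).\tag{2.1}$$

The case $\nu=-1$ gives the *directed* mappings. The fixed points of such a $T$ are exactly the points $z$ satisfying (2.1) for all $x$, so $\mathrm{Fix}(T)$ is closed and convex.

Throughout, we fix $A$, $p$, $s$, constants $\nu,\tau<1$ and $\epsilon>0$, and parameters

$$0<\gamma<(1-\tau)/\|A\|^2,\qquad \{\alpha_n\}\subseteq[\epsilon,1-\nu-\epsilon].$$

The mappings $U_i,T_j$ are called the *data*. The data are *admissible* if they satisfy the following conditions.

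ASSUMPTION 1.

- Problem (1.1) has a nonempty solution set $\mathcal S$;
- each $U_i$ is $\nu$-demicontractive and each $T_j$ is $\tau$-demicontractive;
- each $I-U_i$ and each $I-T_j$ is demiclosed at zero.

We call the data continuous, or Lipschitz, if all $U_i$ and $T_j$ are. The iterates of (1.2) with $x_0=t$ are denoted by $x_n(t)$ and $u_n(t)$.

**Lemma 1 [Wang–Cui [13], Theorem 1 and its proof].** *There is $\mu>0$, depending only on the fixed parameters, such that for admissible data and every $z\in\mathcal S$,*

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\mu\Big(\|(I-U_{\mathrm i(n)})u_n\|^2+\|(I-T_{\mathrm j(n)})Ax_n\|^2\Big).\tag{2.2}$$

*Moreover, $x_n(t)$ converges weakly to a point $Rt\in\mathcal S$ for every $t\in H_1$.*

Put $G(t):=\lim_n\|x_n(t)-Rt\|^2$. Expanding the square and using (2.2), we get

$$\|x_n(t)-z\|^2\ \downarrow\ G(t)+\|Rt-z\|^2\qquad(z\in\mathcal S).\tag{2.3}$$

**Lemma 2 [Kirszbraun [8], Valentine [12]].** *A Lipschitz mapping from a subset of a Hilbert space $H$ into $H$ has a Lipschitz extension to $H$.*

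The next lemma builds admissible mappings with prescribed displacements.

**Lemma 3.** *Let $C$ be a nonempty closed convex subset of a Hilbert space $H$ and let $\kappa>0$. Put*

$$d(x)=\mathrm{dist}(x,C),\qquad v(x)=\frac{P_Cx-x}{2\kappa},\qquad \Phi(x,z,w)=\langle w,z-x\rangle-\kappa\|w\|^2 .$$

*Let $r:H\to H$ and $\theta:H\to[0,1]$ be such that $\theta=1$ on $C$ and*

(a) *$\Phi(x,z,r(x))\ge-\theta(x)d(x)^2/(8\kappa)$ whenever $\theta(x)<1$ and $z\in C$;*

(b) *$x_k\rightharpoonup x$, $\theta(x_k)\to0$ and $r(x_k)\to0$ imply $x\in C$.*

*Then $U:=I+(1-\theta)r+\theta v$ is $(1-2\kappa)$-demicontractive, $\mathrm{Fix}(U)=C$, and $I-U$ is demiclosed at zero.*

*Proof.* Let $w=U-I$, which vanishes on $C$. For $z\in C$ we have $\langle P_Cx-x,z-x\rangle\ge d(x)^2$, and hence $\Phi(x,z,v(x))\ge d(x)^2/(4\kappa)$. Since $\Phi$ is concave in its last argument, (a) gives

$$\Phi(x,z,w(x))\ge\frac{\theta(x)d(x)^2}{8\kappa}\ge0.\tag{2.4}$$

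Taking $z=P_Cx$ yields $\|w(x)\|\ge\theta(x)d(x)/(8\kappa)$.

Let $x_k\rightharpoonup x$ and $w(x_k)\to0$. If $\liminf d(x_k)=0$, then $x\in C$, because $d$ is weakly lower semicontinuous. Otherwise $\theta(x_k)\to0$. As $\{v(x_k)\}$ is bounded, this forces $r(x_k)\to0$, and $x\in C$ by (b). Applying this to constant sequences gives $\mathrm{Fix}(U)=C$. Demiclosedness follows, and (2.4) gives (2.1) with $\nu=1-2\kappa$. □

## 3 Single Orbit Theorem

**Theorem 1.** *Given admissible data and finitely many starting points, there are continuous admissible data with the same fixed point sets for which (1.2) generates the same iterates from these starting points.*

*Proof.* Let $V$ be one of the mappings $U_i,T_j$, and let $\kappa$ be $(1-\nu)/2$ or $(1-\tau)/2$ accordingly. We use the notation of Lemma 3 with $C=\mathrm{Fix}(V)$.

List without repetition the points $a_1,a_2,\dots$ outside $C$ at which the given orbits evaluate $V$, and put $r_k=Va_k-a_k$. If the list is infinite, then $r_k\to0$ by (2.2). By demiclosedness, no subsequence of $\{a_k\}$ converges to a point outside $C$. We can therefore choose pairwise disjoint closed balls $B_k$ with centres $a_k$ and radii $\delta_k>0$ satisfying

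$$\delta_k\le\min\{1/k,\ d(a_k)/2\},\qquad \delta_k\|r_k\|\le d(a_k)^2/(32\kappa).$$

On $B_k$ set $r(x)=r_k$ and $\theta(x)=\|x-a_k\|/\delta_k$. Elsewhere set $r=0$ and $\theta=1$.

For $x\in B_k$ and $z\in C$, inequality (2.1) at $a_k$ gives

$$\Phi(x,z,r_k)\ge-\|r_k\|\,\|x-a_k\|\ge-\theta(x)d(x)^2/(8\kappa),$$

which is (a). Under the hypotheses of (b), the points $x_k$ eventually lie in balls whose centres converge weakly to $x$ and have residuals tending to zero. Hence $x\in C$, and (b) holds.

Lemma 3 provides a mapping $\widetilde V$, which agrees with $V$ on $C$ and at every $a_k$. It is continuous outside $C$: there the balls form a locally finite family, and the two definitions of $\widetilde V$ agree on their boundaries. It is continuous at points of $C$, since (2.1) implies $\|\widetilde Vx-x\|\le d(x)/\kappa$. Replacing each $V$ by $\widetilde V$ leaves the given orbits unchanged. □

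This proof uses only (2.2) from Lemma 1. Thus weak convergence for continuous admissible data already implies weak convergence for all admissible data.

## 4 Limit Map Theorems

We begin with a result that needs no restriction on $\mathcal S$. Its assertion about norm convergent orbits is a version of the continuity theorem in [3].

**Theorem 2.** *For continuous admissible data and every $t\in H_1$,*

$$\limsup_{t'\to t}\big(G(t')+\|Rt'-Rt\|^2\big)\le G(t).\tag{4.1}$$

*Consequently, $R$ is continuous at every point whose orbit converges in norm. For every nonempty closed $K\subseteq H_1$, the points of continuity of $R|_K$ form a dense $G_\delta$ subset of $K$.*

*Proof.* By (2.3), $G(t')+\|Rt'-Rt\|^2\le\|x_n(t')-Rt\|^2$. Since $x_n(\cdot)$ is continuous, letting $t'\to t$ and then $n\to\infty$ gives (4.1).

Thus $R$ is continuous wherever $G=0$. Also, $G$ is upper semicontinuous, and $R|_K$ is continuous wherever $G|_K$ is. By Baire's theorem, a real semicontinuous function on a complete metric space has a dense set of continuity points. Finally, the continuity points of any map between metric spaces form a $G_\delta$ set. □

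We now determine which limit maps actually occur.

ASSUMPTION 2.

- $S\subseteq H_1$ is nonempty, bounded, closed and convex;
- $S$ has infinite codimension, that is, $S^\perp$ is infinite-dimensional;
- $K\subseteq H_1\setminus S$ is nonempty and compact.

We say that admissible data *realize* a map $f:K\to S$ if $\mathcal S=S$ and $R|_K=f$.

**Theorem 3.** *Let Assumption 2 hold and let $f:K\to S$.*

(I) *The map $f$ is realized by admissible data if and only if*

$$\inf_{t\in K,\ z\in S}\big(\|t-z\|^2-\|f(t)-z\|^2\big)>0.\tag{4.2}$$

(II) *The following are equivalent:*

(i) *$f$ is realized by Lipschitz admissible data;*

(ii) *$f$ is realized by continuous admissible data;*

(iii) *there is $g:K\to[0,\infty)$ such that the functions $F_t(z):=g(t)+\|f(t)-z\|^2$ satisfy, for every $t\in K$,*

$$F_t(z)<\|t-z\|^2\quad\text{for all }z\in S,\tag{4.3}$$

$$\limsup_{K\ni t'\to t}\ \sup_{z\in S}\big(F_{t'}(z)-F_t(z)\big)\le0.\tag{4.4}$$

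*In both parts, the realizing data can be chosen with $U_1=\dots=U_p$ and $T_1=\dots=T_s=I$.*

*Proof.* Let $\mathcal Q$ be the set of functions $q(z)=\|y-z\|^2+c$ on $H_1$, where $y\in H_1$ and $c\in\mathbb R$. We call $y$ the centre of $q$. The set $\mathcal Q$ is convex, the centre depends affinely on $q$, and $c=\min q=q(0)-\|y\|^2$ depends concavely on $q$. The difference of two members of $\mathcal Q$ is affine and weakly continuous, so it attains its minimum on the weakly compact set $S$.

**Necessity.** Let admissible data realize $f$, and define $F_t$ with $g=G|_K$. By (2.2) and (2.3), the orbit of $t\in K$ satisfies

$$\mu\sum_{n\ge0}\Big(\|(I-U_{\mathrm i(n)})u_n\|^2+\|(I-T_{\mathrm j(n)})Ax_n\|^2\Big)\le\|t-z\|^2-F_t(z)\qquad(z\in S).$$

Suppose that the right-hand side tends to zero along $(t_k,z_k)\in K\times S$. We may assume $t_k\to t\in K$. For each fixed $n$, both residuals at step $n$ of the orbit of $t_k$ tend to zero. By induction on $n$, we get $x_n(t_k)\to t$ and $u_n(t_k)\to t$. Demiclosedness then gives $t\in S$, a contradiction. The right-hand side therefore has a positive infimum, which proves (4.2) and (4.3).

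Now suppose that the data are continuous, and fix $t\in K$. By (2.3), for $t'\in K$ and $z\in S$,

$$F_{t'}(z)-F_t(z)\le\big(\|x_n(t')-z\|^2-\|x_n(t)-z\|^2\big)+\big(\|x_n(t)-z\|^2-F_t(z)\big).$$

The second bracket is weakly continuous in $z$ and decreases to zero on $S$. By Dini's theorem it does so uniformly. For fixed $n$, the first bracket tends to zero uniformly on $S$ as $t'\to t$. This proves (4.4), so (i)⇒(ii)⇒(iii).

**Sufficiency.** We treat both parts together. In case (I) we assume (4.2) and define $F_t$ with $g=0$. In case (II) we assume (iii). The plan is to prescribe first the squared distances from the iterates to the points of $S$, then to find orbits with these distances, and finally to extend their displacements to a mapping on $H_1$.

*Step 1: constants.* There is $m>0$ such that

$$F_t(z)+2m\le\|t-z\|^2\qquad(t\in K,\ z\in S).$$

In case (I) this is (4.2). In case (II), the function $t\mapsto\min_{z\in S}(\|t-z\|^2-F_t(z))$ is positive by (4.3) and lower semicontinuous by (4.4), so it has a positive minimum on $K$.

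Put $\kappa=(1-\nu)/2$, $\Lambda=\kappa/\epsilon$, $d=\mathrm{dist}(\cdot,S)$ and $d_0=\min_Kd>0$. Choose $D$ with $\|t\|\le D$ and $\|t-z\|\le D$ on $K\times S$. Choose $\eta\in(0,1)$ with $8\eta\Lambda\le1$ and $4\eta D^2\le m$, and set

$$\beta=\frac{\eta d_0^2}{4D},\qquad\delta=\frac{\beta}{2D}.$$

Let $M$ be the orthogonal complement of the union of $S$ and a finite $\beta/2$-net of $K$. Then $M$ is infinite-dimensional, $S\subseteq M^\perp$, and $\|P_Mt\|\le\beta/2$ on $K$. Define

$$y_1^t=(I-P_M)\big(t+\eta(P_St-t)\big),\qquad q_1^t(z)=\|y_1^t-z\|^2+\beta^2,\qquad \widetilde F_t=F_t+\beta^2 .$$

Since $\|y_1^t-t\|\le2\eta D$, we have $\|y_1^t-z\|^2\ge\|t-z\|^2-4\eta D^2$ on $S$. Hence

$$\widetilde F_t+m\le q_1^t\quad\text{on }S.\tag{4.5}$$

*Step 2: distances.* We construct $q_k^t\in\mathcal Q$ for $k\ge2$ and $t\in K$, with centres $y_k^t\in S$ and minima at least $\beta^2$, such that

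$$q_{k+1}^t+m_k\le q_k^t\ \text{ on }S\quad(k\ge1),\qquad y_k^t\to f(t).\tag{4.6}$$

Here the numbers $m_k>0$ do not depend on $t$. In case (II), we also require $y_k^t$ and $q_k^t(0)$ to be Lipschitz in $t$ for each $k$.

In case (I), take $q_k^t=\widetilde F_t+m/k$ and use (4.5).

In case (II), we adapt Baire's approximation of an upper semicontinuous function from above. Suppose that $q_k^t$ has the required Lipschitz dependence on $t$ and that $\widetilde F_t<q_k^t$ on $S$. This holds for $k=1$. For each $t$ choose $\omega_t\in(0,1/k)$ with $\widetilde F_t+3\omega_t\le q_k^t$ on $S$. By (4.4) and the boundedness of $S$, there is an open ball about $t$, of radius less than $1/k$, whose points $t'\in K$ satisfy

$$\widetilde F_{t'}<\widetilde F_t+\omega_t\le q_k^{t'}-\omega_t\quad\text{on }S.$$

Finitely many of these balls, with centres $t_l$, cover $K$. Take a Lipschitz partition of unity $\{\lambda_l\}$ on $K$ subordinate to them and put

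$$q_{k+1}^t=\sum_l\lambda_l(t)\big(\widetilde F_{t_l}+\omega_{t_l}\big),\qquad m_k=\min_l\omega_{t_l}.$$

Then $\widetilde F_t<q_{k+1}^t\le q_k^t-m_k$ on $S$. The centre lies in $S$ by convexity, the minimum is at least $\beta^2$ by concavity, and the dependence on $t$ is Lipschitz. This completes the induction.

Only points $t_l$ within $1/k$ of $t$ contribute to $q_{k+1}^t$. So (4.4) shows that, for fixed $t$, the function $q_k^t-\widetilde F_t$ tends to zero uniformly on $S$. Its values at $f(t)$ and $y_k^t$ differ by $2\|y_k^t-f(t)\|^2$. Therefore $y_k^t\to f(t)$.

*Step 3: orbits.* For real $\sigma\ge1$, define $q_\sigma^t$ by linear interpolation between consecutive integers. Let $y_\sigma^t\in M^\perp$ be its centre and $c_\sigma^t\ge\beta^2$ its minimum. The centres are uniformly bounded. So are the minima, since $c_\sigma^t\le q_1^t(z)$ for $z\in S$.

The Hilbert space $Z=\overline{\mathrm{span}}\,K\oplus\mathbb R$ is separable. Hence there are linear isometries $J_k:Z\to M$, $k\ge1$, with mutually orthogonal ranges. We pass between them by slow rotations, a device familiar from [5, 7]:

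$$J_\sigma=\cos\frac{\pi(\sigma-k)}2\,J_k+\sin\frac{\pi(\sigma-k)}2\,J_{k+1}\qquad(k\le\sigma\le k+1).$$

Each $J_\sigma$ is an isometry. Define

$$\xi_\sigma^t=\Big(\delta t,\ \sqrt{c_\sigma^t-\delta^2\|t\|^2}\Big)\in Z,\qquad X(t,\sigma)=y_\sigma^t+J_\sigma\xi_\sigma^t .$$

The radicand is at least $3\beta^2/4$. The component $\delta t$ records the starting point and will keep different orbits apart. By orthogonality,

$$\|X(t,\sigma)-z\|^2=q_\sigma^t(z)\qquad(z\in S).\tag{4.7}$$

On $[k,k+1]$, both $y_\sigma^t$ and $q_\sigma^t(0)$ are affine in $\sigma-k$ with uniformly bounded coefficients, and $c_\sigma^t=q_\sigma^t(0)-\|y_\sigma^t\|^2$. Since the radicand stays away from zero, $\|\partial_\sigma X\|\le L$ for some $L$ independent of $t$ and $k$. We take $L\ge2\eta D$. In case (II) the coefficients are Lipschitz in $t$. So there is $L_k$ such that $\partial_\sigma X(\cdot,\sigma)$ is $L_k$-Lipschitz for all $\sigma\in(k,k+1)$.

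Choose positive integers $N_1\le N_2\le\cdots$ with $N_k\ge2\Lambda L^2/m_k$, and also $N_k\ge L_k$ in case (II). Divide each $[k,k+1]$ into $N_k$ equal parts, and let $1=\sigma_1<\sigma_2<\cdots$ be the resulting nodes. Put $\ell_0=1$ and $\ell_n=\sigma_{n+1}-\sigma_n$ for $n\ge1$, so that $\{\ell_n\}$ is nonincreasing. Define

$$X_0(t)=t,\qquad X_n(t)=X(t,\sigma_n)\quad(n\ge1),\qquad\Delta_n=X_{n+1}-X_n .$$

We claim that, for all $n\ge0$, $t\in K$ and $z\in S$,

$$\langle\Delta_n(t),z-X_n(t)\rangle\ge\Lambda\|\Delta_n(t)\|^2,\qquad 0<\inf_K\|\Delta_n\|\le\sup_K\|\Delta_n\|\le L\ell_n.\tag{4.8}$$

For $n=0$, we have $\Delta_0(t)=\eta(P_St-t)+w$ with $\|w\|\le2\beta=\eta d_0^2/(2D)$. Hence $\eta d(t)/2\le\|\Delta_0(t)\|\le2\eta d(t)$, and

$$\langle\Delta_0(t),z-t\rangle\ge\eta d(t)^2-D\|w\|\ge\frac{\eta d(t)^2}2\ge\frac{\|\Delta_0(t)\|^2}{8\eta}\ge\Lambda\|\Delta_0(t)\|^2.$$

For $n\ge1$, let $[\sigma_n,\sigma_{n+1}]\subseteq[k,k+1]$. Then $\|\Delta_n\|\le L\ell_n$, and (4.6) and (4.7) give

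$$2\langle\Delta_n,z-X_n\rangle=\|X_n-z\|^2-\|X_{n+1}-z\|^2+\|\Delta_n\|^2\ge m_k\ell_n\ge2\Lambda L^2\ell_n^2 .$$

Since $X_n$ is bounded on $K$, this also gives $\inf_K\|\Delta_n\|>0$. The claim follows.

*Step 4: separation.* With $b=\min\{1,\delta,\beta/2\}$ we have, for $t,t'\in K$,

$$\|X_n(t)-X_n(t')\|\ge b\|t-t'\|,\qquad\|X_n(t)-X_{n'}(t')\|\ge b\ell_n\quad(n<n').\tag{4.9}$$

The first inequality is trivial for $n=0$. For $n\ge1$ it follows by projecting onto $M$ and comparing the first components of $\xi_{\sigma_n}^t$ and $\xi_{\sigma_n}^{t'}$. The second holds for $n=0$ because $\|P_Mt\|\le\beta/2$ and $\|P_MX_{n'}(t')\|\ge\beta$.

For $1\le n<n'$, write $\sigma=\sigma_n$ and $\sigma'=\sigma_{n'}$. Then $\langle J_\sigma\xi,J_{\sigma'}\xi'\rangle=\chi\langle\xi,\xi'\rangle$, where:

- $\chi=\cos(\pi(\sigma'-\sigma)/2)$ if $\sigma$ and $\sigma'$ lie in one interval $[k,k+1]$;
- $\chi=\cos(\pi(k-\sigma)/2)\cos(\pi(\sigma'-k)/2)$ if $k-1\le\sigma\le k\le\sigma'\le k+1$;
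- $\chi=0$ otherwise.

In each case $0\le\chi\le\cos(\pi\ell_n/4)\le1-\ell_n^2/8$. For $\|\xi\|,\|\xi'\|\ge\beta$ it follows that

$$\|J_\sigma\xi-J_{\sigma'}\xi'\|^2\ge2\|\xi\|\|\xi'\|(1-\chi)\ge\beta^2\ell_n^2/4.$$

Projecting onto $M$ now completes the proof of (4.9).

*Step 5: the mapping.* Let $E=\{X_n(t):n\ge0,\ t\in K\}$. This set is bounded, and $d\ge d_1:=\min\{d_0,\beta\}$ on $E$. By (4.9), the formula

$$r(X_n(t))=\Delta_n(t)/\alpha_n$$

defines a mapping on $E$. Use the notation of Lemma 3 with $C=S$. Since $\Lambda\alpha_n\ge\kappa$, (4.8) gives

$$\Phi(x,z,r(x))\ge0\qquad(x\in E,\ z\in S).\tag{4.10}$$

We also have

$$a_j\in E,\quad a_j\rightharpoonup x,\quad r(a_j)\to0\quad\Longrightarrow\quad x\in S.\tag{4.11}$$

To see this, write $a_j=X_{n_j}(t_j)$. The lower bound in (4.8) forces $n_j\to\infty$. The components of $a_j$ in $M$ then tend weakly to zero, since they are bounded and the ranges of the $J_k$ are orthogonal. The components in $M^\perp$ eventually lie in the weakly closed set $S$. This proves (4.11). The same decomposition and (4.6) give

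$$X_n(t)\rightharpoonup f(t)\qquad(t\in K).\tag{4.12}$$

In case (I), set $\theta=0$ on $E$, and set $\theta=1$ and $r=0$ outside $E$. Conditions (a) and (b) of Lemma 3 follow from (4.10) and (4.11).

In case (II), we first check that $r$ is Lipschitz on $E$. For $n<n'$, (4.8) gives

$$\|r(X_n(t))-r(X_{n'}(t'))\|\le2L\ell_n/\epsilon.$$

For equal indices, $\Delta_0$ is Lipschitz on $K$, and for $n\ge1$ the Lipschitz constant of $\Delta_n$ is at most $L_k\ell_n\le1$, with $k$ as in Step 3. Together with (4.9), these bounds prove the assertion.

Extend $r$ to $H_1$ by Lemma 2. As $S$ is bounded, the functions $x\mapsto\Phi(x,z,r(x))$, $z\in S$, have a common Lipschitz constant $B$ on the bounded set $\{x:\mathrm{dist}(x,E)\le1\}$. Choose $0<\varrho\le\min\{1,d_1/2\}$ with $B\varrho\le d_1^2/(32\kappa)$, and set

$$\theta(x)=\min\{1,\ \mathrm{dist}(x,E)/\varrho\}.$$

Then $\theta=1$ on $S$. If $\theta(x)<1$, then $d(x)\ge d_1/2$, and (4.10) gives

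$$\Phi(x,z,r(x))\ge-B\varrho\,\theta(x)\ge-\theta(x)d(x)^2/(8\kappa).$$

This is (a). Condition (b) follows from (4.11) and the Lipschitz continuity of $r$. The mapping $U=I+v+(1-\theta)(r-v)$ of Lemma 3 is Lipschitz, because $r$, $v$ and $\theta$ are Lipschitz and $1-\theta$ vanishes outside a bounded set.

In both cases, let $U$ be given by Lemma 3 and take $U_i=U$ and $T_j=I$ for all $i,j$. These data are admissible and have solution set $S$. Since $U=I+r$ on $E$, induction gives $x_n(t)=X_n(t)$ for $t\in K$. By (4.12), $R|_K=f$. □

## 5 The Case of a Segment

In this section $H_1$ is infinite-dimensional, $e$ is a unit vector, and $S=\{\zeta e:|\zeta|\le1\}$. The set $K$ is a nonempty compact subset of $e^\perp\setminus\{0\}$. Every map from $K$ to $S$ has the form $f(t)=h(t)e$ with $h:K\to[-1,1]$.

**Corollary 1.** *The map $he$ is realized by admissible data if and only if*

$$\inf_{t\in K}\big(\|t\|^2-h(t)^2-2|h(t)|\big)>0.$$

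*It is realized by continuous, or equivalently by Lipschitz, admissible data if and only if there are lower semicontinuous functions $\varphi,\psi:K\to(0,\infty)$ such that*

$$h=\varphi-\psi,\qquad h(t)^2+2\big(\varphi(t)+\psi(t)\big)\le\|t\|^2\quad(t\in K).\tag{5.1}$$

*Proof.* For $z=\zeta e$ we have

$$\|t-z\|^2-F_t(z)=\|t\|^2-g(t)-h(t)^2+2\zeta h(t).$$

With $g=0$, the first assertion is Theorem 3(I).

For the second, denote the values of this expression at $\zeta=1$ and $\zeta=-1$ by $4\varphi(t)$ and $4\psi(t)$. This gives a bijection between real functions $g$ and pairs $(\varphi,\psi)$ with $\varphi-\psi=h$, under which

$$g(t)=\|t\|^2-h(t)^2-2\big(\varphi(t)+\psi(t)\big).$$

The expression is affine in $\zeta$. So (4.3) says that $\varphi$ and $\psi$ are positive, and (4.4) says that they are lower semicontinuous. The condition $g\ge0$ is the inequality in (5.1). □

The differences of bounded semicontinuous functions on $K$ form the space $D(K)$ of [6, 10]. For real functions its norm can be written as

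$$\|h\|_D=\inf\Big\{\sup_K(\varphi+\psi):\ h=\varphi-\psi,\ \ \varphi,\psi\ge0\text{ lower semicontinuous}\Big\},$$

with $\|h\|_D=\infty$ for $h\notin D(K)$.

**Corollary 2.** (i) *Let $h:K\to[-1,1]$, and for $\rho>0$ define $f_\rho:\rho K\to S$ by $f_\rho(\rho t)=h(t)e$. Then $f_\rho$ is realized by admissible data for all large $\rho$. It is realized by continuous admissible data for some $\rho$, or equivalently for all large $\rho$, if and only if $h\in D(K)$.*

(ii) *Suppose that $\|t\|=\rho$ on $K$ and that $h$ takes only the values $\pm1$. Then $he$ is realized by admissible data if and only if $\rho^2>3$. It is realized by continuous admissible data if and only if $\rho^2>1+2\|h\|_D$.*

*Proof.* The assertions about general admissible data follow at once from Corollary 1.

In (i), the functions in (5.1) are bounded, so $h\in D(K)$ is necessary. Conversely, let $h=\varphi-\psi$ with bounded lower semicontinuous $\varphi,\psi$. Adding a constant makes both positive, and then (5.1) holds on $\rho K$ for large $\rho$.

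In (ii), the inequality in (5.1) reads $\varphi+\psi\le(\rho^2-1)/2$. Positive lower semicontinuous functions on $K$ have positive minima. We may thus subtract a small constant from both, which gives $\|h\|_D<(\rho^2-1)/2$. Conversely, under this strict inequality, we obtain (5.1) by adding a small constant to both terms of a nearly optimal decomposition. □

On a segment there are bounded functions of the first Baire class that do not belong to $D(K)$ [10, Section 2]. So continuity of the data restricts the limit map more than Theorem 2 shows. The set of discontinuities, on the other hand, can be as large as Theorem 2 allows.

**Corollary 3.** *Let $e'$ be a unit vector orthogonal to $e$, and let $K=\{\zeta e':3\le\zeta\le4\}$. A set $W\subseteq K$ is the set of discontinuities of $R|_K$ for some Lipschitz admissible data with solution set $S$ if and only if $W$ is a meagre $F_\sigma$ subset of $K$. In particular, for such data $R$ can be discontinuous at almost every point of $K$.*

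*Proof.* Necessity follows from Theorem 2. Conversely, write $W=\bigcup_{k\ge1}W_k$, with each $W_k$ closed and nowhere dense in $K$. Put $h(t)=\max\{2^{-k}:t\in W_k\}$ on $W$, and $h=0$ elsewhere.

The function $h$ is nonnegative and upper semicontinuous, so it is continuous at its zeros. The zeros are dense by Baire's theorem, so $h$ is discontinuous exactly on $W$. The functions $\varphi=1$ and $\psi=1-h$ are positive and lower semicontinuous, and they satisfy (5.1) because $\|t\|^2\ge9$. Corollary 1 therefore applies.

For the last assertion, let $W$ be a countable union of nowhere dense Cantor sets in $K$ whose lengths tend to $1$. □

*Remark.* For $\nu=-1$ and $\alpha_n=1$, the realizing data reduce (1.2) to $x_{n+1}=Ux_n$. Corollary 3 therefore applies to the iterates of a single Lipschitz directed mapping $U$ with $I-U$ demiclosed at zero.

The codimension hypothesis cannot simply be omitted from Theorem 3. In the plane spanned by $e$ and $e'$, the maps $he$ above still satisfy condition (iii). But all orbits in that plane converge in norm, so by Theorem 2 continuous data realize only continuous maps.
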